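# Quantizing the Gradients Can Lower the Error of Quantized Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with deterministically rounded weights converges only up to an error. Existing analyses treat gradient quantization as a further cost, which slows convergence and leaves this error unchanged. We show that it can instead reduce the error by a factor of the dimension $d$. Let $\Delta$ be the spacing of the weight grid, and let $L$ and $h$ be the largest eigenvalue and the largest diagonal entry of a matrix bounding the Hessian. We prove that (i) with full-precision gradients, the weights can oscillate in synchrony and incur error $dL\Delta^2/8$; (ii) on a fixed loss, the usual stochastic gradient quantizer brings the error down to $O(dh\Delta^2)$ when its grid stays coarse; and (iii) on arbitrary sequences of smooth convex losses, one-bit gradients give error $O(dh\Delta^2\log d)$ once their scale exceeds the gradient bound by any fixed factor. The logarithm disappears at a larger scale, and the order $dh\Delta^2$ is optimal for any training method. The last result fails when the scale equals the gradient bound.

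## 1 Introduction

A weight-quantized model is usually trained by keeping full-precision weights, rounding them, and updating them with the gradient at the rounded point (Courbariaux et al., 2015; Hou et al., 2017). In distributed training, the gradients are quantized too (Alistarh et al., 2017; Wen et al., 2017). Hou et al. (2019) analyzed the two operations together. In their bounds, weight quantization determines the limiting error, unbiased gradient quantization affects only the speed, and gradient clipping adds a second error.

In this paper, we ask whether gradient quantization can *lower* the error due to weight quantization. Full-precision weights tend to collect at rounding thresholds, where the quantized weights oscillate (Nagel et al., 2022; Yang & Aamodt, 2026). The cost of these oscillations depends on whether they are correlated. A gradient quantizer adds noise that is independent across coordinates, and so might break the correlation.

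The guarantees we know of do not capture such an effect. The convex bounds of Li et al. (2017) and Hou et al. (2019) contain an error of order at least $\sqrt d\,\Delta L$ times the Euclidean diameter of the domain. Liu et al. (2025) count gradient rounding as variance on top of the bias from the weights. Nikdan et al. (2026) and Xu et al. (2026) obtain limiting errors for methods without full-precision weights. Rounding the *weights* stochastically gives error $O(dh\Delta^2)$ directly from smoothness, but abandons the deterministic quantizers that Hou et al. (2019) set out to study.

The closest results come from online linear optimization. Training with rounded weights is a form of dual averaging (Bai et al., 2019), and accumulated noise is known to stabilize follow-the-leader methods (Devroye et al., 2013; van Erven et al., 2014). Those proofs use gradients that do not depend on the point played. With curvature, the gradient reacts to the accumulated noise and pushes the weights back to the thresholds. Controlling this feedback is our main technical step. The qualitative idea that noise can break harmful synchrony also appears in work on spiking networks (Chalk et al., 2016).

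Our findings are as follows.

1. Each of the three gradient rules in Hou et al. (2019) can have error $dL\Delta^2/8$ on a fixed quadratic with $L=dh$ (Theorem 1).
2. On a fixed loss, their gradient quantizer gives error $O(dh\Delta^2)$ if its grid is coarse and stable (Theorem 2). On some problems it beats full-precision gradients by a factor $\Omega(d)$ from every initial point (Proposition 1).
3. A one-bit quantizer whose scale exceeds the gradient bound gives error $O(dh\Delta^2\log d)$ on any sequence of smooth convex losses (Theorem 3). This extends to loss-aware binarization with a fitted scale (Corollary 1).
4. The underlying bound on how often the quantized weights change does not require convexity (Proposition 2).

**Notations.** $\|x\|$ is the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\|H\|$ is the spectral norm. Scalar functions act on vectors entrywise, and logarithms are natural. For $b\in[-1,1]^n$, $\pi_b(x)=\prod_i(1+b_ix_i)/2$ is the product distribution on $\{\pm1\}^n$ with mean $b$.

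## 2 Preliminaries

### 2.1 Online Learning

Losses $f_1,\dots,f_T$ on $\mathcal S=[-D/2,D/2]^d$ are fixed in advance. Mini-batches drawn independently of the algorithm are covered by conditioning on them. In round $t$, the learner holds $w_t\in\mathbb R^d$ and uses the quantized weight $\hat w_t=Q_w(w_t)\in\mathcal S$. The regret is
$$R(T)=\sum_{t=1}^Tf_t(\hat w_t)-\min_{u\in\mathcal S}\sum_{t=1}^Tf_t(u).$$
Hou et al. (2019) evaluate the loss at $w_t$. We evaluate it at $\hat w_t$, the model that is deployed, and compare with the best full-precision model in $\mathcal S$. The *error* is the part of $\mathbf ER(T)/T$ that does not vanish as $T$ grows.

### 2.2 Weight Quantization

The weight grid consists of equally spaced points from $-D/2$ to $D/2$, with spacing $\Delta$. Binarization is the case $D=\Delta$. Midpoints of adjacent grid points are called *thresholds*. The map $Q_w$ rounds each coordinate to the nearest grid point, breaking ties upward. Loss-aware quantization with a fixed scaling parameter is exactly this map, since its objective separates over coordinates. A fitted scale is treated in Corollary 1.

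### 2.3 Stochastic Gradient Quantization

Let $\hat g_t=\nabla f_t(\hat w_t)$, and let $\tilde g_t$ be the gradient used in the update. Both quantizers below are unbiased and randomize the coordinates independently.

- The *$m$-bit quantizer* $Q_g$, for $m\ge2$, sets $s_t=\|\hat g_t\|_\infty$ and $\Delta_g=1/(2^{m-1}-1)$. It rounds each coordinate to an adjacent multiple of $s_t\Delta_g$. In the *clipped* variant, the entries of $\hat g_t$ are first truncated at a fixed positive multiple of their standard deviation.
- The *one-bit quantizer* with scale $\gamma\ge\|\hat g_t\|_\infty$ returns $\tilde g_t\in\{\pm\gamma\}^d$ with mean $\hat g_t$ (see, e.g., Jin et al., 2020).

The *plain update* is $w_{t+1}=w_t-\eta\tilde g_t$. The *RMSProp update*, with $\beta\in[0,1)$ and $0/0=0$, is
$$w_{t+1}=w_t-\eta\,\frac{\tilde g_t}{\sqrt{\tilde v_t}},\qquad \tilde v_t=\frac{\sum_{j\le t}\beta^{t-j}\tilde g_j^2}{\sum_{j\le t}\beta^{t-j}}.$$
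This differs from the update in Hou et al. (2019) by the usual bias correction, and by a constant learning rate tuned to $T$.

## 3 Effect of Gradient Quantization on the Error

### 3.1 Assumptions

We assume that, on $\mathcal S$:

- **(A1)** $f_t$ is convex.
- **(A2)** $f_t$ is twice continuously differentiable, with $-H_t\preceq\nabla^2f_t\preceq H_t$ for some matrix $H_t\succeq0$.
- **(A3)** $\|\nabla f_t\|_\infty\le G$.

Put $L=\max_t\|H_t\|$ and $h=\max_{t,i}(H_t)_{ii}$, so that $h\le L\le dh$. If all diagonal entries equal $h$, then $dh=\operatorname{tr}H_t$. The initial point $w_1\in\mathcal S$ is deterministic. We do not assume that later iterates stay bounded.

No method can guarantee an error below $dh\Delta^2/8$. Indeed, if $\tau$ is a threshold, every grid point has at least this excess loss for $f(w)=\frac h2\|w-\tau\mathbf 1\|^2$.

### 3.2 Weight Quantization with Exactly Transmitted Gradients

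A gradient whose entries have equal magnitude passes through $Q_g$ unchanged. Such gradients give lower bounds for several rules at once.

**Theorem 1.** *Use the RMSProp update with full-precision gradients, $Q_g$, clipped $Q_g$, or the one-bit quantizer with $\gamma=G$.*

*(a) For every $w_1$ and $\eta$, there are linear losses with $R(T)/T\ge dG\Delta/2$.*

*(b) Let the weights be binary, and let $a\in\{\pm1\}^d$ have zero sum. Let $f_t(w)=\frac h2\langle a,w\rangle^2$, so that $L=dh$ and $G=dh\Delta/2$. If $0<a_iw_{1,i}<\eta$ for all $i$, then*
$$R(T)/T=dL\Delta^2/8.$$

Part (a) is the classical argument against deterministic prediction (Cover, 1965). In part (b), training alternates between the two *worst* binary models, although a binary model with zero loss exists.

### 3.3 Weight Quantization with Coarsely Quantized Gradients

When the gradient grid is coarse, a weight with a small gradient rarely moves. Few weights then cross their thresholds together.

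**Theorem 2.** *Let $f_t=f$ satisfy A1–A3. Use $Q_g$ and the plain update with $\eta=\Delta/(G\sqrt T)$. Suppose that $\delta\le s_t\Delta_g\le\kappa\delta$ in every round, for constants $\delta\ge L\Delta$ and $\kappa\ge1$ with $\delta>0$. Then*
$$\frac{\mathbf ER(T)}T\le\Big(\frac D{2\Delta}+5\kappa\Big)\frac{dGD}{\sqrt T}+(1+\kappa)\,dh\Delta^2 .$$

The condition on $s_t$ holds, for example, when one weight at the end of the grid has a large constant gradient. This gives a separation that needs no special initial point.

**Proposition 1.** *Let $d$ be even, let the grid be $\{\pm1\}$, and let*
$$f(w)=\frac12\Big(\sum_{i<d}w_i\Big)^2+\frac1{12}\sum_{i<d}w_i^2+\frac{2d}{\Delta_g}\,w_d .$$
*Use the update and learning rate of Theorem 2. From every $w_1\in\mathcal S$, full-precision gradients give $\liminf_TR(T)/T\ge(d-1)^2/4$, whereas $Q_g$ gives $\limsup_T\mathbf ER(T)/T\le10d$.*

### 3.4 Weight Quantization with One-Bit Gradients

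The proof of Theorem 2 uses the decrease of a single loss, and does not apply to mini-batches or online learning. For these we use the one-bit quantizer with $\gamma>G$. Then $\tilde v_t=\gamma^2\mathbf 1$ for every $\beta$, and the RMSProp update becomes
$$w_{t+1}=w_t+\eta\varepsilon_t,\qquad \varepsilon_t\sim\pi_{b_t(w_t)},\qquad b_t(w)=-\nabla f_t(Q_w(w))/\gamma. \tag{1}$$
Define
$$C=\frac1{1-G^2/\gamma^2},\qquad K=\begin{cases}38C^2&\text{if }\gamma\ge2L\Delta,\\ 38C^2+2\log d&\text{otherwise.}\end{cases}$$

We first bound the fraction of quantized weights that change in a round.

**Proposition 2.** *Assume A2 and A3, with $\gamma>G$ and $\eta\le\Delta/2$. Then (1) satisfies*
$$\frac1{dT}\sum_{t=1}^T\mathbf E\,\#\{i:\hat w_{t+1,i}\ne\hat w_{t,i}\}\le\frac{2C^2Kh\Delta}\gamma+4C\Big(\sqrt{\frac{\log(T+1)}T}+\frac\eta\Delta\Big)+\frac1T. \tag{2}$$

The intuition is that holding weights at the thresholds against independent noise requires the update to contract volume. The rate of contraction is governed by the trace of the Hessian. Lemma 3 makes this precise for the discontinuous update (1).

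**Theorem 3.** *Assume A1–A3, with $\gamma>G$, $T\ge4D^2/\Delta^2$ and $\eta=D/\sqrt T$. For every $w_1\in\mathcal S$, RMSProp with one-bit gradients satisfies*
$$\frac{\mathbf ER(T)}T\le10\,C\gamma dD\sqrt{\frac{\log(T+1)}T}+2C^2K\,dh\Delta^2. \tag{3}$$

For any fixed ratio $\gamma/G>1$, the error is $O(dh\Delta^2\log d)$, however large $L$ is. At $\gamma=G$, Theorem 1(b) gives $d^2h\Delta^2/8$. Thus the condition $\gamma>G$ is sharp.

For $\gamma=2\max\{G,L\Delta\}$, the error is $O(dh\Delta^2)$. This matches the lower bound of Section 3.1 up to an absolute constant.

Loss-aware binarization also fits the scale. Since $\tilde v_t$ has equal entries, it reduces here to $Q_w(w)=\alpha(w)\operatorname{sign}(w)$. With the scale restricted to $[0,\Delta/2]$, the fitted value is $\alpha(w)=\min\{\|w\|_1/d,\Delta/2\}$.

**Corollary 1.** *For this quantizer, with $D=\Delta$, Theorem 3 holds after adding $(2\gamma d+2CL\Delta)\,dD/\sqrt T$ to (3). The error bound is unchanged.*

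These results also cover any number of workers. Let $f_t$ be the average of their losses, each satisfying A3. Each worker sends its gradient through $Q_g$, and the server applies the one-bit quantizer to the average. Given $w_t$, the resulting signs are independent across coordinates and unbiased. The iterates therefore have exactly the law (1).

## 4 Examples

**Logistic regression.** Suppose that each round presents one sample with $\|x_t\|_\infty\le1$. We can take $H_t=x_tx_t^\top/4$ and $G=1$. Then $h\le1/4$, while $L$ can be $d/4$. With $\gamma=2$, the average regret is
$$O\big(dD\sqrt{\log T/T}+d\Delta^2\log d\big).$$
Up to $\sqrt{\log T}$, the first term is the usual bound for full-precision online gradient descent on $\mathcal S$.

**Correlated features.** Table 1 compares the rules on the square loss of Theorem 1(b). The optimizer, learning rate, initial point and weight quantizer are the same in all rows.

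Table 1: Error on $f(w)=\frac h2\langle a,w\rangle^2$.

| gradient | error |
|---|---|
| full precision | $d^2h\Delta^2/8$ |
| $m$ bits, clipped or not | $d^2h\Delta^2/8$ |
| one bit, $\gamma=G$ | $d^2h\Delta^2/8$ |
| one bit, fixed $\gamma/G>1$ | $O(dh\Delta^2\log d)$ |
| one bit, $\gamma=4G$ | $O(dh\Delta^2)$ |

## 5 Conclusion

Gradient quantization can change the limiting error of a weight-quantized model. With a scale above the gradient bound, one-bit gradients replace the largest Hessian eigenvalue in that error by the largest diagonal entry, up to a logarithm.

Our constants are not optimized, and we report no experiments. We do not know whether the logarithm is needed when $\gamma<2L\Delta$. Multi-bit weights with a fitted scale, and Theorem 2 with mini-batch noise, also remain open.

## References

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NeurIPS*, 2017.

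F. Augeri. A transportation approach to the mean-field approximation. *Probability Theory and Related Fields*, 2021.

Y. Bai, Y.-X. Wang, and E. Liberty. ProxQuant: Quantized neural networks via proximal operators. In *ICLR*, 2019.

J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin. Parallel coordinate descent for L1-regularized loss minimization. In *ICML*, 2011.

M. Chalk, B. Gutkin, and S. Denève. Neural oscillations as a signature of efficient coding in the presence of synaptic delays. *eLife*, 2016.

M. Courbariaux, Y. Bengio, and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. In *NeurIPS*, 2015.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *COLT*, 2013.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.

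L. Hou, Q. Yao, and J. T. Kwok. Loss-aware binarization of deep networks. In *ICLR*, 2017.

L. Hou, R. Zhang, and J. T. Kwok. Analysis of quantized models. In *ICLR*, 2019.

R. Jin, Y. Huang, X. He, H. Dai, and T. Wu. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

T. Liu, M. Andronic, D. Gündüz, and G. A. Constantinides. Training with fewer bits: Unlocking edge LLMs training with stochastic rounding. arXiv:2511.00874, 2025.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 2003.

M. Nagel, M. Fournarakis, Y. Bondarenko, and T. Blankevoort. Overcoming oscillations in quantization-aware training. In *ICML*, 2022.

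M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

U. Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, 2005.

T. van Erven, W. Kotłowski, and M. K. Warmuth. Follow the leader with dropout perturbations. In *COLT*, 2014.

W. Wen, C. Xu, F. Yan, C. Wu, Y. Wang, Y. Chen, and H. Li. TernGrad: Ternary gradients to reduce communication in distributed deep learning. In *NeurIPS*, 2017.

S.-A. Xu, H. Li, J. Ma, and Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

N. Yang and T. M. Aamodt. Quantization-aware pre-training with constrained empirical weight distribution. arXiv:2609.32659, 2026.

## A Lemmas

Throughout, $\sigma$ is a vector of independent uniform signs. We use three standard facts.

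- **Hoeffding's lemma.** $\sum_x\pi_b(x)e^{\langle y,x-b\rangle}\le e^{\|y\|^2/2}$. Exponential tilting preserves product distributions, so for $b\in(-1,1)^n$ this gives
$$\pi_b(x)\,e^{\langle y,x-b\rangle}\le\pi_{\tanh(\operatorname{artanh}b+y)}(x)\,e^{\|y\|^2/2}. \tag{4}$$
- **Contraction with an offset** (Meir & Zhang, 2003). Let $u$ range over a finite set, and suppose $|\theta_i(u)-\theta_i(u')|\le|\zeta_i(u)-\zeta_i(u')|$ for all $i,u,u'$. Then for any real function $\omega$,
$$\mathbf E\max_u\{\langle\sigma,\theta(u)\rangle+\omega(u)\}\le\mathbf E\max_u\{\langle\sigma,\zeta(u)\rangle+\omega(u)\}.$$
- **Kirszbraun's theorem.** A 1-Lipschitz map from a subset of Euclidean $\mathbb R^n$ to $\mathbb R^n$ has a 1-Lipschitz extension to all of $\mathbb R^n$.

The first lemma is the be-the-leader inequality (Kalai & Vempala, 2005).

**Lemma 1.** *Let $Q_w$ be a nearest-point map onto a compact set $\mathcal Q$ with convex hull $\mathcal S$. If $w_1,u\in\mathcal S$ and $w_{t+1}=w_t-\eta'\tilde g_t$, then*
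$$\sum_{t=1}^T\langle\tilde g_t,\hat w_t-u\rangle\le\frac{dD^2}{2\eta'}+\sum_{t=1}^T\langle\tilde g_t,\hat w_t-\hat w_{t+1}\rangle .$$
*Under A1 and with unbiased $\tilde g_t$, the expectation of the right side bounds $\mathbf ER(T)$.*

*Proof.* Let $\Phi(w)=\max_{q\in\mathcal Q}\{\langle w,q-u\rangle-\|q\|^2/2\}$. The maximum is attained at $Q_w(w)$, so
$$\Phi(w_{t+1})-\Phi(w_t)\le-\eta'\langle\tilde g_t,\hat w_{t+1}-u\rangle.$$
We have $\Phi(w_1)\le\|w_1\|^2/2-\langle w_1,u\rangle\le3dD^2/8$. Also $\Phi\ge-dD^2/8$, because $u$ lies in the convex hull of $\mathcal Q$. Summing over $t$ gives the inequality. The last claim follows from $f_t(\hat w_t)-f_t(u)\le\langle\hat g_t,\hat w_t-u\rangle$. ∎

The next lemma is a variant of the mean-width bounds of Eldan (2018) and Augeri (2021). We give a direct proof.

**Lemma 2.** *Let $u$ range over a finite set, with $\theta(u)\in\mathbb R^n$ and $\omega(u)\in\mathbb R$. Then*
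$$\log\sum_{x\in\{\pm1\}^n}\max_u\ \pi_{\tanh\theta(u)}(x)\,e^{\omega(u)}\le\mathbf E\max_u\{4\langle\sigma,\theta(u)\rangle+\omega(u)\}.$$

*Proof.* First let $n=1$. Let $u_\pm$ attain the maximum for $x=\pm1$, with values $\theta_\pm$ and $\omega_\pm$. By symmetry assume $\omega_+\ge\omega_-$, and put $s=|\theta_+-\theta_-|$.

The function $\log\pi_{\tanh\theta}(x)=x\theta-\log(2\cosh\theta)$ is 2-Lipschitz in $\theta$. With $p=\pi_{\tanh\theta_+}(1)$, the left side is therefore at most
$$\log\big(pe^{\omega_+}+(1-p)e^{\omega_-+2s}\big)\le\max\{\omega_+,\ \omega_-+2s\}.$$
On the right side, choosing $u_+$ for both signs gives $\omega_+$. Choosing the larger of $\theta_\pm$ for $\sigma=1$ and the smaller for $\sigma=-1$ gives $(\omega_++\omega_-)/2+2s\ge\omega_-+2s$. This proves the case $n=1$.

For general $n$, set
$$Y(x_1)=\max_u\Big\{\log\pi_{\tanh\theta_1(u)}(x_1)+\omega(u)+4\sum_{i\ge2}\sigma_i\theta_i(u)\Big\}.$$
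By induction on the last $n-1$ coordinates, the left side is at most $\log\sum_{x_1}e^{\mathbf EY(x_1)}$. By Jensen's inequality, this is at most $\mathbf E\log\sum_{x_1}e^{Y(x_1)}$. Now apply the case $n=1$ conditionally on $\sigma_2,\dots,\sigma_n$. ∎

The main lemma extends Hoeffding's lemma to a mean that depends on the outcome itself.

**Lemma 3.** *Let $M\succeq0$ be $n\times n$, let $0\le\rho<1$, and put $C=1/(1-\rho^2)$. Suppose that $b:\{\pm1\}^n\to[-\rho,\rho]^n$ satisfies*
$$|\langle z,b(x)-b(x')\rangle|\le\|z\|_M\|x-x'\|_M\quad\text{for all }z\in\mathbb R^n\text{ and all }x,x'. \tag{5}$$
*Then for every $\xi\in\mathbb R^n$,*
$$\log\sum_x\pi_{b(x)}(x)\,e^{\langle\xi,x-b(x)\rangle}\le\|\xi\|^2+(38C^2+2\log n)\operatorname{tr}M .$$
*The term $2\log n$ can be dropped if $\|M\|\le1/4$.*

*Proof.* Let $B=M^{1/2}$. By (5), $b(x)-b(x')$ lies in the range of $B$, and its preimage of least norm has norm at most $\|Bx-Bx'\|$. Hence $b(x)=b^\circ+B\phi(Bx)$ for a vector $b^\circ$ and a 1-Lipschitz map $\phi$. Extend $\phi$ to $\mathbb R^n$ by Kirszbraun's theorem.

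*Step 1: large eigenvalues.* Let $\nu_1,\dots,\nu_r$ be the eigenvalues of $M$ above $1/4$, with multiplicity. Let $P^\perp$ project onto their eigenvectors, and put $P=I-P^\perp$. Round the $r$ coordinates of $P^\perp Bx$ in this orthonormal eigenbasis to the nearest integers, and group the points $x$ by the resulting vector. The $j$th coordinate has magnitude at most $\sqrt{n\nu_j}$, so the number of groups is at most
$$\prod_{j\le r}(2\sqrt{n\nu_j}+2)\le\prod_{j\le r}6\sqrt{n\nu_j}.$$
Fix a group $\mathcal X$, with rounded vector $y^\perp$. On $\mathcal X$ we have $\|P^\perp Bx-y^\perp\|^2\le r/4$.

*Step 2: small eigenvalues.* The map $y\mapsto y^\perp+PB(b^\circ+B\phi(y))$ is a contraction, because $\|PM\|\le1/4$. Let $y$ be its fixed point, and put $b^*=b^\circ+B\phi(y)$. For $x\in\mathcal X$, define
$$v(x)=Bx-y,\qquad z(x)=BPv(x).$$
Then $Pv=PB(x-b^*)$ and $\|P^\perp v\|^2\le r/4$. Moreover, $b(x)-b^*=Bk$ for a vector $k$ with $\|k\|\le\|v\|$. It follows that
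$$\langle z,x-b(x)\rangle=\|Pv\|^2-\langle Pv,PMk\rangle\ge\tfrac34\|v\|^2-\tfrac r4,\qquad\|z\|^2\le\tfrac14\|v\|^2 .$$

Put $\theta(x)=\operatorname{artanh}b(x)+\xi+z(x)$. Apply (4) with tilt $\xi+z(x)$, and use $\|\xi+z\|^2/2\le\|\xi\|^2+\|z\|^2$. This gives
$$\pi_{b(x)}(x)\,e^{\langle\xi,x-b(x)\rangle}\le e^{\|\xi\|^2+r/4}\ \pi_{\tanh\theta(x)}(x)\,e^{-\|v(x)\|^2/2}. \tag{6}$$

*Step 3: summation.* By Lemma 2 and $\mathbf E\langle\sigma,\xi\rangle=0$,
$$\log\sum_{x\in\mathcal X}\pi_{\tanh\theta(x)}(x)\,e^{-\|v\|^2/2}\le\mathbf E\max_{\mathcal X}\Big\{4\langle\sigma,\operatorname{artanh}b\rangle-\frac{\|v\|^2}4\Big\}+\mathbf E\max_{\mathcal X}\Big\{4\langle\sigma,z\rangle-\frac{\|v\|^2}4\Big\}.$$
The function $\operatorname{artanh}$ is $C$-Lipschitz on $[-\rho,\rho]$. By contraction, we may replace $\operatorname{artanh}b$ with $C(b-b^*)$. Both $\langle\sigma,b-b^*\rangle$ and $\langle\sigma,z\rangle$ are at most $\|B\sigma\|\|v\|$. Maximizing over $\|v\|$ and using $\mathbf E\|B\sigma\|^2=\operatorname{tr}M$, the right side is at most $(16C^2+16)\operatorname{tr}M$.

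Summing (6) over all groups, the logarithm in the lemma is at most
$$\|\xi\|^2+32C^2\operatorname{tr}M+\sum_{j\le r}\Big(\frac14+\log(6\sqrt{n\nu_j})\Big).$$
For $\nu>1/4$, the inequality $\log(4\nu)\le4\nu-1$ gives
$$\tfrac14+\log(6\sqrt{n\nu})\le1+2\nu+\tfrac12\log n\le(6+2\log n)\nu .$$
This proves the bound. If $\|M\|\le1/4$, then $r=0$ and the last sum is empty. ∎

## B Proofs

### B.1 Proof for Theorem 1

Each of the four rules acts deterministically on a gradient in $\{\pm G\}^d$. Clipping multiplies it by a scalar, and quantization changes nothing.

(a) Fix a threshold $\tau$, and let $f_t(w)=G\langle\operatorname{sign}(\hat w_t-\tau\mathbf 1),w\rangle$. The trajectory is deterministic, so this sequence can be fixed in advance. In every round,
$$f_t(\hat w_t)-f_t(\tau\mathbf 1)=G\|\hat w_t-\tau\mathbf 1\|_1\ge dG\Delta/2.$$

(b) At $\hat w=\pm\frac\Delta2a$, the gradient is $\pm Ga$. Its entries have standard deviation $G$, so clipping multiplies it by a fixed positive number. The RMSProp step is therefore $\mp\eta a$. By induction, $w_t$ alternates between $w_1$ and $w_1-\eta a$, and $\hat w_t$ alternates between $\pm\frac\Delta2a$. Both points have loss $hd^2\Delta^2/8$, while $\frac\Delta2\mathbf 1$ has loss zero. ∎

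### B.2 Proof for Theorem 2

The quantizer never reverses a sign, and $\eta\|\tilde g_t\|_\infty\le\Delta$. Hence
$$\hat w_{t+1,i}-\hat w_{t,i}=-\Delta\operatorname{sign}(\hat g_{t,i})X_{t,i},$$
where, given $w_t$, the $X_{t,i}$ are independent Bernoulli variables with means $p_{t,i}$. A change requires $|\tilde g_{t,i}|\ge\delta$, and the conditional mean of $|\tilde g_{t,i}|$ is $|\hat g_{t,i}|$. Thus $\delta p_{t,i}\le|\hat g_{t,i}|$.

As in the analysis of parallel coordinate descent (Bradley et al., 2011), independence and A2 give
$$\begin{aligned}\mathbf E[f(\hat w_{t+1})\mid w_t]-f(\hat w_t)&\le-\Delta\sum_ip_{t,i}|\hat g_{t,i}|+\frac{\Delta^2}2\sum_i(hp_{t,i}+Lp_{t,i}^2)\\&\le-\frac\Delta2\sum_ip_{t,i}|\hat g_{t,i}|+\frac{h\Delta^2}2\sum_ip_{t,i}.\end{aligned}$$
The second step uses $L\Delta\le\delta$.

Put $U=\sum_{t,i}\mathbf E[p_{t,i}|\hat g_{t,i}|]$ and $V=\sum_{t,i}\mathbf Ep_{t,i}$. The loss varies by at most $dGD$ on $\mathcal S$. The Cauchy–Schwarz inequality and summation over $t$ give
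$$\frac{\delta V^2}{dT}\le U\le\frac{2dGD}\Delta+h\Delta V .$$
Solving for $V$, and using $\delta\le G$ and $\Delta\le D$, yields $\delta\Delta V\le Tdh\Delta^2+dGD\sqrt{2T}$.

Since $|\tilde g_{t,i}|\le|\hat g_{t,i}|+\kappa\delta$ and $h\Delta\le\delta$, Lemma 1 gives
$$\mathbf ER(T)\le\frac{dD^2}{2\eta}+\Delta U+\kappa\delta\Delta V\le\frac{dD^2}{2\eta}+2dGD+(1+\kappa)\delta\Delta V .$$
The theorem follows from $2+\sqrt2(1+\kappa)\le5\kappa$. ∎

### B.3 Proof for Proposition 1

Here $\Delta=2$, $h=7/6$, $L\le d$ and $s_t=G=2d/\Delta_g$. Theorem 2 applies with $\delta=2d$ and $\kappa=1$, and gives error at most $28d/3$.

For full-precision gradients, consider only the first $n=d-1$ coordinates. They satisfy
$$w_{t+1,i}=w_{t,i}-\eta(S_t+\hat w_{t,i}/6),$$
where $S_t=\sum_{i\le n}\hat w_{t,i}$ is an odd integer. Call a round *mixed* if both signs occur among these quantized weights. Let
$$W_t=\sum_{i<j\le n}\max\{|w_{t,i}-w_{t,j}|-\eta/3,\ 0\}.$$
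A pair with equal signs keeps its difference. For a pair with opposite signs, the positive difference decreases by $\eta/3$. Hence no term of $W_t$ ever increases.

In a mixed round where the coordinates span more than $2\eta/3$, the term of the extreme pair decreases by $\eta/3$. Since $W_1\le n^2$, there are at most $3n^2/\eta$ such rounds.

In any other mixed round, all $|w_{t,i}|\le2\eta/3$. All coordinates then move in the same direction by at least $5\eta/6$, so the next round is not mixed.

Thus at least $(T-1-3n^2/\eta)/2$ rounds are not mixed. Each has excess loss at least $n^2/2$, and the other rounds have nonnegative excess loss. The claim follows because $\eta T\to\infty$. ∎

### B.4 Proof for Proposition 2

Let
$$A(w)=\{i:Q_w(w_i+\eta)\ne Q_w(w_i-\eta)\}$$
be the set of coordinates within one step of a threshold. Since $2\eta\le\Delta$, the two rounded values differ by exactly $\Delta$ for $i\in A(w)$. Only coordinates in $A(w_t)$ can change their quantized value in round $t$. It therefore suffices to bound $N=\sum_{t=1}^T\mathbf E|A(w_t)|$.

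Define $\psi(s)=\frac2\Delta(Q_w(s)-\bar s)$, where $\bar s$ is the point of $[-D/2,D/2]$ nearest to $s$. Then $|\psi|\le1$. Put $\mu=h\Delta/(2\gamma)$. For $\lambda>0$ and $w'=w+\eta\varepsilon$, let
$$Z_t(w,\varepsilon)=\lambda\langle\psi(w'),\varepsilon-b_t(w)\rangle-\lambda^2d-K\mu|A(w')| .$$

*Step 1: fixing the end of a step.* We claim that for every $w'$,
$$\sum_{\varepsilon}\pi_{b_t(w'-\eta\varepsilon)}(\varepsilon)\,e^{Z_t(w'-\eta\varepsilon,\,\varepsilon)}\le1. \tag{7}$$

Let $A=A(w')$, and let $\varepsilon_A$ be $\varepsilon$ with the coordinates outside $A$ set to zero. Then $Q_w(w'-\eta\varepsilon)=q-\frac\Delta2\varepsilon_A$ for a vector $q$ depending only on $w'$. Writing $b(\varepsilon)=b_t(w'-\eta\varepsilon)$, we get
$$b(\varepsilon)-b(\varepsilon')=\frac\Delta{2\gamma}J(\varepsilon_A-\varepsilon_A'),$$
where $J$ is an average of Hessians along a segment in $\mathcal S$. Since $-H_t\preceq J\preceq H_t$, we have $|z^\top Jy|\le\|z\|_{H_t}\|y\|_{H_t}$ for all $z,y$.

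The coordinates of $b$ in $A$ thus satisfy (5) with $M=\frac\Delta{2\gamma}(H_t)_{AA}$ and $\rho=G/\gamma$. Here $\operatorname{tr}M\le\mu|A|$, and $\|M\|\le1/4$ if $\gamma\ge2L\Delta$.

The vector $\xi=\lambda\psi(w')$ is fixed and has $\|\xi\|^2\le\lambda^2d$. Since $b$ does not depend on the signs outside $A$, we first sum over them using Hoeffding's lemma. We then sum over the signs in $A$ using Lemma 3. This proves (7).

*Step 2: summing over paths.* This step follows the pattern of an integral fluctuation theorem (Seifert, 2005). Let
$$F_t(w)=\mathbf E\Big[\mathbb 1\{w_t=w\}\exp\sum_{j<t}Z_j(w_j,\varepsilon_j)\Big].$$
Then $F_1\le1$. By the Markov property, $F_{t+1}(w')$ is the sum in (7) with each term multiplied by $F_t(w'-\eta\varepsilon)$. By induction, $F_t\le1$ for all $t$.

The vector $w_{T+1}$ takes at most $(T+1)^d$ values. Summing $F_{T+1}$ over them and applying Jensen's inequality gives
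$$\sum_{t=1}^T\mathbf EZ_t(w_t,\varepsilon_t)\le d\log(T+1). \tag{8}$$

*Step 3: fixing the start of a step.* Given $w_t=w$, and with $b=b_t(w)$,
$$\mathbf E\big[\psi(w_i+\eta\varepsilon_i)(\varepsilon_i-b_i)\big]=\frac{1-b_i^2}2\big(\psi(w_i+\eta)-\psi(w_i-\eta)\big)\ge\frac{\mathbb 1\{i\in A(w)\}}C-\frac{2\eta}\Delta .$$
Insert this into (8), and use $\sum_t\mathbf E|A(w_{t+1})|\le N+d$. We obtain
$$\Big(\frac\lambda C-K\mu\Big)N\le d\log(T+1)+\lambda^2dT+\frac{2\lambda\eta dT}\Delta+K\mu d .$$

Choose $\lambda=2CK\mu+\sqrt{\log(T+1)/T}$. Then $K\mu\le\lambda/(2C)$, and so
$$\frac N{dT}\le\frac{2C}\lambda\Big(\frac{\log(T+1)}T+\lambda^2+\frac{2\lambda\eta}\Delta\Big)+\frac1T. \tag{9}$$
The right side is at most that of (2). ∎

### B.5 Proof for Theorem 3

The condition on $T$ ensures $\eta\le\Delta/2$. Apply Lemma 1 with $\eta'=\eta/\gamma$. Each changed coordinate contributes $\gamma\Delta$ to $\langle\tilde g_t,\hat w_t-\hat w_{t+1}\rangle$. By Proposition 2,
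$$\frac{\mathbf ER(T)}T\le2C^2Kdh\Delta^2+\gamma d\Big(\frac{D^2}{2\eta T}+4C\Delta\sqrt{\frac{\log(T+1)}T}+4C\eta+\frac\Delta T\Big).$$
Substituting $\eta=D/\sqrt T$, and using $\Delta\le D$, $C\ge1$ and $\log(T+1)\ge1$, gives (3). ∎

### B.6 Proof for Corollary 1

The quantizer is a nearest-point map onto $\{\alpha x:0\le\alpha\le\Delta/2,\ x\in\{\pm1\}^d\}$, so Lemma 1 applies. Define $A$ and $\psi$ using the fixed grid $\{\pm\Delta/2\}$. One step changes $\alpha$ by at most $\eta$. Hence
$$\langle\tilde g_t,\hat w_t-\hat w_{t+1}\rangle\le\gamma\Delta|A(w_t)|+\gamma d\eta. \tag{10}$$

In Step 1 of B.4, freeze the scale at $w'$ by setting
$$b^0(\varepsilon)=-\nabla f_t\big(\alpha(w')\operatorname{sign}(w'-\eta\varepsilon)\big)/\gamma.$$
Since $\alpha(w')\le\Delta/2$, the proof of (7) applies to $b^0$ with the same $M$.

By A2, $\|b(\varepsilon)-b^0(\varepsilon)\|_1\le dL\eta/\gamma$. Also, $s\mapsto\log(1\pm s)$ is $2C$-Lipschitz on $[-G/\gamma,G/\gamma]$. Thus (7) holds for $b$ after subtracting $(2C+\lambda)dL\eta/\gamma$ from $Z_t$.

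Steps 2 and 3 then apply, and the right side of (9) increases by
$$\frac{2C(2C+\lambda)L\eta}{\lambda\gamma}\le\frac{d\eta}\Delta+\frac{2CL\eta}\gamma .$$
Here we used $\lambda\gamma\ge CKh\Delta$, $L\le dh$ and $K\ge4C$. Together with (10), this adds at most $(2\gamma d+2CL\Delta)d\eta$ to the average regret. ∎
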